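\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\G}{\Gamma}
\newcommand{\Om}{\Omega}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Phaseless inverse source problem without reference sources: annular hulls, uniqueness and bodies of constant width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under suitable conditions, phased multi-frequency data at one sensor determine the smallest annulus centered at the sensor that contains the support of an acoustic source. We ask what remains of this annulus when there is neither phase nor reference source, and whether it suffices to find the support. We show that the intensities at generic sensors give the thickness of the annulus plus the duration of the emission. The time dependence of the source and the rational transfer function of each sensor may be unknown. We then prove that the thicknesses, measured on a closed surface, determine the location and shape of every convex polytope among all convex sets. A positively curved real analytic body whose evolute is enclosed by the surface is determined by its thicknesses if and only if it is not of constant width. In the plane we obtain a necessary and sufficient condition without analyticity, and a sufficient condition without any smoothness.

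\vspace{.2in} {\bf Keywords:} Phaseless data; inverse source problem; annular hull; uniqueness; constant width.

\vspace{.2in} {\bf AMS subject classifications:} 35R30, 35J05, 52A15, 78A46
\end{abstract}

\section{Introduction}

Finding the location and shape of an acoustic source from its radiated field is a basic task in noise diagnostics and medical imaging. A source that does not depend on the wave number is determined by phased multi-frequency data \cite{BLT}, and explicit reconstruction formulas are available \cite{LW}. Another line of work asks what a single sensor sees. One far field direction gives the smallest strip with that normal containing the support \cite{AHLS,SK}. One near field sensor in $\R^3$ gives the smallest annulus centered at the sensor containing the support. The latter was proved in \cite{AHLS} for sources $f(y)g(k)$ with known $g$, under a non-cancellation condition on $f$, and in \cite{GH} for positive time dependent sources with a known radiating period.

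If only intensities are recorded, the usual remedy is to add known reference sources and to read the phase from the interference \cite{JLZ,ZGLL,ZGSW}; see \cite{NS} for recent formulas of this type. Klibanov \cite{K} continues the intensity analytically in the wave number to determine a sound speed, the source being known. Our starting point is the paper of Ji, Liu and Zhang \cite{JLZ}. They use a reference point source with three strengths to recover the strips from phaseless data, and they remark that the annuli can be recovered likewise. We ask what is left of the annuli when the reference source is removed, and whether the support can still be found.

We first describe the model. Let $\Om\subset\R^n$, $n=2,3$, be a bounded strictly convex domain with smooth boundary $\G$. The source and its field are
\[
S(y,k)=\int_\R s(y,t)e^{ikt}dt,\qquad u_S(x,k)=\int_{\R^n}\Phi_k(x,y)S(y,k)dy,
\]
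where $\Phi_k(x,y)=\frac i4H^{(1)}_0(k|x-y|)$ if $n=2$ and $\Phi_k(x,y)=e^{ik|x-y|}/(4\pi|x-y|)$ if $n=3$. Thus $u_S$ is the radiating solution of $\Delta u+k^2u=-S$. We call $S$ \emph{admissible}, with nonempty compact support $D\subset\Om$ and duration $\ell=t_1-t_0\ge0$, in either of the following cases.
\begin{itemize}
\item[(S1)] $s(y,t)=f(y)\gamma(t)$, where $f\in L^2(\R^n)$ has support $D$ and $\gamma$ is a distribution with $\conv\supp\gamma=[t_0,t_1]$.
\item[(S2)] $D$ is the closure of an open set and $t_0<t_1$. The function $s$ is continuous on $D\times[t_0,t_1]$, vanishes elsewhere, and has no zeros on $\pa D\times\{t_0,t_1\}$.
\end{itemize}
All functions may be complex valued. Sources independent of $k$ belong to (S1), with $\ell=0$. The sensor at $x$ has an unknown transfer function $a(x,\cdot)$, a nonzero rational function without poles in the band $(k_{min},k_{max})\subset(0,\infty)$. No regularity in $x$ is required. The inverse problem is the following.

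\medskip
{\bf (IP1)}: {\em Determine $D$ from $I(x,k):=|a(x,k)u_S(x,k)|^2$, $x\in\G$, $k\in(k_{min},k_{max})$.}
\medskip

The annular hull of $D$ at $x\in\G$ has radii and \emph{thickness}
\[
r_D(x):=\min_{y\in D}|x-y|,\qquad R_D(x):=\max_{y\in D}|x-y|,\qquad w_D(x):=R_D(x)-r_D(x).
\]
An intensity does not change when the signal is delayed, so the arrival times that encode the two radii are lost. We show that $w_D+\ell$ survives. This leads to a geometric problem which, to our knowledge, has not been studied.

\medskip
{\bf (IP2)}: {\em Determine a convex body $D$ from $w_D(x)$, $x\in\G$.}
\medskip

The far field counterpart of $w_D$ is the width $b_D(\theta):=h_D(\theta)+h_D(-\theta)$ of the strip, where $h_D(\theta):=\max_{y\in D}y\cdot\theta$ for $\theta\in\Sp^{n-1}$. It misses the location of $D$ and, more generally, the whole odd part of $h_D$. At a finite distance the situation is different. The thickness determines every convex polytope (Theorem \ref{polytope}), and every planar convex body whose double normals of any given length have finitely many directions (Theorem \ref{plane}). For positively curved real analytic bodies with evolute in $\Om$, the only exceptions are the bodies of constant width (Theorem \ref{iff}). Theorem \ref{source} gives the consequences for (IP1). In comparison with the results on supports cited above, it needs no phase, reference source, calibration or sign condition. On the other hand, it uses sensors on all of $\G$.

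Problem (IP2) belongs to geometric tomography \cite{G}. Its closest relative known to us is the determination of a planar body from its visual angles along curves \cite{KK}. Following chains of chords between two hypothetical solutions is a familiar device for point X-rays \cite[Chapter 5]{G}. The chains used here carry two monotone quantities, and our proofs rest on their interplay.

Section \ref{Ret} retrieves the thickness from the data. Section \ref{Uni} contains the uniqueness results for (IP2) and (IP1). Section \ref{Ex} gives examples and discusses the limits of these results.

\section{Thickness retrieval}\label{Ret}

\subsection{Nearest and farthest points}

We drop the subscript $D$ when no confusion can arise, and $\nabla$ denotes the surface gradient on $\G$. For $x\in\G$ and $y\in\ov\Om\setminus\{x\}$, let $e(x,y)$ be the tangential part at $x$ of $(x-y)/|x-y|$. It is the surface gradient of $|\cdot-y|$. Since $x-y$ points out of $\Om$, the vector $e(x,y)$ determines the ray from $x$ through $y$.

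\begin{lemma}\label{diff}
Let $D\subset\Om$ be nonempty and compact. Then $w|_\G$ is differentiable at $x$ if and only if $D$ has a unique point $y$ nearest to $x$ and a unique point $z$ farthest from $x$. In this case $\nabla r(x)=e(x,y)$ and $\nabla R(x)=e(x,z)$. Such points $x$ form a dense $G_\delta$ subset of $\G$.
\end{lemma}
\begin{proof}
For any nearest point $y$ and farthest point $z$ we have $w\ge|\cdot-z|-|\cdot-y|$, with equality at $x$. Differentiability therefore gives $\nabla w(x)=e(x,z)-e(x,y)$ for all such pairs, so $y$ and $z$ are unique. The converse is the usual rule for differentiating an extremum attained at a single point. The set in question is dense because $w$ is Lipschitz. It is a $G_\delta$ because the diameters of the sets of nearest and farthest points are upper semicontinuous in $x$.
\end{proof}

Cancellation may hide the edge of the support from a particular sensor. The next lemma shows that such sensors are exceptional. Its proof combines a domain of dependence argument, in the spirit of \cite{FPR}, with Helgason's device of differentiating with respect to the center \cite{He}. Related local results for analytic surfaces are in \cite{LQ}.

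\begin{lemma}\label{means}
Let $0\ne f\in L^2(\R^n)$ have compact support $D\subset\Om$, and set $m_x(\rho):=\int_{|y-x|=\rho}f\,ds$. Then $\conv\supp m_x=[r(x),R(x)]$ for all $x$ in a dense $G_\delta$ subset of $\G$.
\end{lemma}
\begin{proof}
Clearly $\supp m_x\subset[r(x),R(x)]$. For $\eps>0$, let $\G_\eps^-$ and $\G_\eps^+$ consist of the $x\in\G$ such that $m_x=0$ a.e.\ on $(0,r(x)+\eps)$ and on $(R(x)-\eps,\infty)$, respectively. These sets are closed, since $\int m_x\psi\,d\rho=\int f(y)\psi(|x-y|)dy$ is continuous in $x$ for every test function $\psi$. By Baire's theorem it suffices to show that they have no interior point in $\G$.

Let $x_0$ be an interior point of $\G^-_\eps$ and $\rho_0:=r(x_0)$. Choose $q$ with $\max_{y\in D}|e(x_0,y)|<q<1$. For all $y\in D$ and all $x$ near $x_0$,
\begin{equation}\label{trans}
\begin{aligned}
|x-y|&\ge|x_0-y|-q|x-x_0|&&\text{if }x\notin\Om,\\
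|x-y|&\le|x_0-y|+q|x-x_0|&&\text{if }x\in\ov\Om.
\end{aligned}
\end{equation}
Fix $q'\in(q,1)$ and a small $\delta<\eps/3$, and put $\sigma:=(1-q')\delta$. Let $f_\eta$ be the convolution of $f$ with a radial mollifier of radius $\eta<(q'-q)\delta$. The mean $V(x,\rho)$ of $f_\eta$ over the sphere with center $x$ and radius $\rho$ solves the Darboux equation
\[
V_{\rho\rho}+\frac{n-1}{\rho}V_\rho=\Delta_xV.
\]
Moreover, $V(x,\rho)=0$ whenever $m_x=0$ a.e.\ on $(\rho-\eta,\rho+\eta)$. Consider the truncated cone
\[
\{(x,\rho):\ x\notin\Om,\ \rho\ge\rho_0-q'\delta,\ |x-x_0|\le\rho_0+\sigma-\rho\}.
\]
On its base $|x-x_0|\le\delta$, so $r(x)-\eta>\rho_0-q'\delta$ by \eqref{trans}. Hence $V$ vanishes near and below the base. It also vanishes where $x\in\G$, because there $x\in\G_\eps^-$ and $\rho+\eta<r(x)+\eps$. The energy inequality and Gronwall's lemma give $V=0$ in the cone.

Put $\rho_1:=\rho_0+\sigma/2$ and $U:=\{x\notin\ov\Om:|x-x_0|<\sigma/4\}$. We have shown that
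\begin{equation}\label{mom}
\int f_\eta(y)\psi(|x-y|^2)dy=0,\qquad x\in U,
\end{equation}
for every smooth $\psi$ vanishing on $[\rho_1^2,\infty)$. Every such $\psi$ is the derivative of another one. Differentiating in $x_j$ therefore shows that \eqref{mom} also holds for $y_jf_\eta$, and by induction for all polynomial multiples of $f_\eta$. Thus $f_\eta(y)=0$ if $|y-x|<\rho_1$ for some $x\in U$. Letting $\eta\to0$, we get $f=0$ for $|y-x_0|<\rho_0+\sigma/4$. This contradicts $\rho_0=r(x_0)$.

For an interior point $x_0$ of $\G^+_\eps$, take $\rho_0:=R(x_0)$ and the cone
\[
\{(x,\rho):\ x\in\ov\Om,\ \rho\le\rho_0+q'\delta,\ |x-x_0|\le\rho-\rho_0+\sigma\}.
\]
The second line of \eqref{trans} and the energy inequality for decreasing $\rho$ give $V=0$ in and above this cone. Hence \eqref{mom} holds for $x\in\Om$ with $|x-x_0|<\sigma/4$ and all smooth $\psi$ vanishing on $(-\infty,(\rho_0-\sigma/2)^2]$. As before, $f=0$ for $|y-x_0|>\rho_0-\sigma/4$, a contradiction.
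\end{proof}

\subsection{Retrieval formula}

\begin{theorem}\label{retrieval}
Let $S$ be admissible. Then $I(x,\cdot)$ continues meromorphically to $\C\setminus(-\infty,0]$, and for all $x$ in a dense $G_\delta$ subset of $\G$,
\begin{equation}\label{formula}
\limsup_{\lambda\to+\infty}\frac{\log|I(x,i\lambda)|}{\lambda}=w_D(x)+\ell.
\end{equation}
Consequently, the data of {\rm(IP1)} determine $w_D+\ell$ on all of $\G$.
\end{theorem}
\begin{proof}
Write $F^*(k):=\ov{F(\ov k)}$. The continuation is $I=aa^*u_Su_S^*$, and the rational factors do not affect \eqref{formula}.

In case (S2), let $x$ be as in Lemma \ref{diff} and write $\rho=|x-y|$. Uniformly for $y\in D$,
\[
\Phi_{\pm i\lambda}(x,y)=c_\pm\lambda^{(n-3)/2}\rho^{-(n-1)/2}e^{\mp\lambda\rho}\big(1+O(1/\lambda)\big),\qquad c_\pm\ne0.
\]
The function $t+\rho$ has a unique minimum point and a unique maximum point on $D\times[t_0,t_1]$, and $s$ is nonzero at both. After normalization, the measures $e^{\mp\lambda(t+\rho)}dy\,dt$ on this set concentrate at these points. Hence
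\[
\lambda^{-1}\log|u_S(x,i\lambda)|\to-t_0-r(x),\qquad \lambda^{-1}\log|u_S(x,-i\lambda)|\to t_1+R(x),
\]
which proves \eqref{formula}.

In case (S1), let $x$ be as in Lemma \ref{means}. We use two classical facts on nonzero tempered distributions $p$ with support bounded below. First, $\min\supp p$ is additive under convolution, by Titchmarsh's theorem. Second, $\hat p(k):=\int p(t)e^{ikt}dt$ satisfies
\[
\limsup_{\lambda\to+\infty}\lambda^{-1}\log|\hat p(i\lambda)|=-\min\supp p,
\]
by the Phragm\'en--Lindel\"of and Paley--Wiener theorems; see \cite[Sections 4.3 and 7.4]{Ho}.

For $\Im k>0$ we have $u_S=\hat\gamma\,\hat p_1$ and $u_S^*=\hat\gamma^*\hat p_2$, where $\hat\gamma^*$ is the transform of $\ov{\gamma(-t)}$ and $p_1,p_2$ are as follows. The function $p_1$ vanishes for $t\le0$. If $n=3$, then $p_1(t)=m_x(t)/(4\pi t)$ for $t>0$, and $p_2(t)=\ov{p_1(-t)}$. If $n=2$, the formulas
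\[
\frac i4H_0^{(1)}(k\rho)=\frac1{2\pi}\int_\rho^\infty\frac{e^{ikt}dt}{\sqrt{t^2-\rho^2}},\qquad
J_0(k\rho)=\frac1\pi\int_{-\rho}^{\rho}\frac{e^{ikt}dt}{\sqrt{\rho^2-t^2}}
\]
and $(H_0^{(1)})^*=2J_0-H_0^{(1)}$ give
\[
p_1(t)=\frac1{2\pi}\int_0^t\frac{m_x(\rho)d\rho}{\sqrt{t^2-\rho^2}}\quad(t>0),\qquad
p_2(t)=\ov{p_1(t)}-\frac i{2\pi}\int_{|t|}^\infty\frac{\ov{m_x(\rho)}d\rho}{\sqrt{\rho^2-t^2}}.
\]
In both dimensions $\min\supp p_1=r(x)$ and $\min\supp p_2=-R(x)$; for $n=2$ this follows from uniqueness for Abel's equation. Thus $u_Su_S^*$ is the transform of a convolution whose support begins at $t_0-t_1+r(x)-R(x)$. This proves \eqref{formula}.

The last assertion follows because $w_D$ is continuous and two dense $G_\delta$ sets have a dense intersection.
\end{proof}

\section{Uniqueness}\label{Uni}

A convex body is a compact convex set with interior points. A \emph{double normal} is a chord orthogonal to a supporting hyperplane at each of its ends. Since $\ell$ may be unknown, we study (IP2) with an unknown additive constant. We call a convex body $D_1\subset\Om$ \emph{rigid} if, for every nonempty compact convex $D_2\subset\Om$ such that $w_1-w_2$ is constant on $\G$, the function
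\[
\phi:=\tfrac12(R_1+r_1)-\tfrac12(R_2+r_2)
\]
vanishes on $\G$. Here the index $j$ refers to $D_j$. For every nonempty compact $D\subset\Om$,
\begin{equation}\label{support}
h_D(\theta)=\max_{x\in\G}\big(x\cdot\theta-r_D(x)\big).
\end{equation}
Indeed, $x\cdot\theta-|x-y|\le y\cdot\theta$, with equality when $x$ lies on the ray from $y$ in the direction $\theta$. Hence a rigid body is the only compact convex set with its thickness function.

The basic observation is that the inner radii on $\G$ determine the outer ones.

\begin{lemma}\label{succ}
Let $D\subset\Om$ be nonempty and compact. For $x,x'\in\G$,
\[
E(x,x'):=R(x)+r(x')-|x-x'|\ge0.
\]
Equality holds if and only if $[x,x']$ contains a point of $D$ farthest from $x$. We then call $x'$ a \emph{successor} of $x$. In this case that point is the unique point of $D$ nearest to $x'$, so $x'$ determines $x$. Moreover $w(x')\ge w(x)$, with equality if and only if $x$ is also a successor of $x'$.
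\end{lemma}
\begin{proof}
If $y$ is nearest to $x'$, then $|x-x'|\le|x-y|+|y-x'|\le R(x)+r(x')$. Equality forces $y$ to be the point of $[x,x']$ at distance $R(x)$ from $x$. Conversely, if $z\in[x,x']$ is farthest from $x$, then $r(x')\le|x'-z|=|x-x'|-R(x)$. The last claim follows from $E(x',x)=E(x,x')+w(x')-w(x)$.
\end{proof}

If $D$ is a convex body and $x,x'$ are successors of each other, then $[x,x']\cap D$ is a double normal of length $w(x)$.

\begin{lemma}\label{regular}
If $w$ is differentiable on all of $\G$, then each $x$ has a unique successor $Tx$, and $T$ is a homeomorphism of $\G$. We have $T^2x=x$ if $\nabla w(x)=0$, and $w(Tx)>w(x)$ otherwise. Moreover $w_D=w_{\conv D}$ on $\G$.
\end{lemma}
\begin{proof}
By Lemmas \ref{diff} and \ref{succ}, $T$ is well defined and injective. It is continuous because its graph is closed, and onto by invariance of domain. Thus $\nabla w(x)=e(x,Tx)-e(x,T^{-1}x)$, which vanishes exactly when $T^2x=x$. Otherwise $w(Tx)>w(x)$ by Lemma \ref{succ}. Finally, $K:=\conv D$ satisfies $R_K=R_D$ and $r_D(Tx)\ge r_K(Tx)\ge|x-Tx|-R_K(x)=r_D(Tx)$.
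\end{proof}

Now let $D_1,D_2$ be as in the definition of rigidity, and write $w=w_1$. The function $\phi$ differs by constants from $r_1-r_2$ and from $R_1-R_2$. Since the projection onto a convex set is Lipschitz, $\phi\in C^{1,1}(\G)$. Also
\begin{equation}\label{EE}
E_1(x,x')-E_2(x,x')=\phi(x)+\phi(x').
\end{equation}
Consider all $(x,x_1,x_2)\in\G^3$ such that $w$ is differentiable at $x$ and $E_j(x,x_j)=0$ for $j=1,2$. We call the elements of the closure of this set \emph{triples}. Every $x\in\G$ is the first entry of a triple. By Lemmas \ref{diff} and \ref{succ}, \eqref{EE} and continuity, every triple satisfies
\begin{gather}
E_j(x,x_j)=0,\qquad w(x_j)\ge w(x),\label{t1}\\
\phi(x_1)\le-\phi(x)\le\phi(x_2),\label{t2}\\
e(x,x_1)-e(x,x_2)=\nabla\phi(x)=\nabla r_1(x)-\nabla r_2(x).\label{t3}
\end{gather}
Let $Z:=\{\nabla\phi=0\}$. By \eqref{t3}, $x_1=x_2$ if and only if $x\in Z$. In that case $\phi(x_1)=-\phi(x)$, and $x_1\in Z$ because $\nabla r_j(x_j)=e(x_j,x)$. By \eqref{t2}, $\phi$ has a zero, so it vanishes identically if it is constant.

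\begin{theorem}\label{polytope}
Every convex polytope $D_1\subset\Om$ with interior points is rigid.
\end{theorem}
\begin{proof}
Suppose that $\mu:=\max|\phi|>0$. The set $M:=\{|\phi|=\mu\}\subset Z$ has nonempty boundary in $\G$. Let $\xi$ maximize $w$ on $\pa M$, and put $d:=w(\xi)$.

Take a convergent sequence of triples whose first entries lie outside $M$ and tend to $\xi$. Its limit has the form $(\xi,\xi',\xi')$ with $\xi'\in M$. If $\xi'$ were interior to $M$, then $\phi$ would be constant near $\xi'$, and \eqref{t2} would put the first entries in $M$. So $\xi'\in\pa M$. Hence $w(\xi')=d$, and $\xi,\xi'$ are successors of each other. In particular $\xi'$ is determined by $\xi$, and the two points play symmetric roles. Thus, for triples with $x\notin M$,
\begin{equation}\label{trap}
x_1,x_2\to\xi'\ \text{ as }x\to\xi,\qquad x_1,x_2\to\xi\ \text{ as }x\to\xi'.
\end{equation}

Farthest points of $D_1$ are vertices. Let $v,v'\in[\xi,\xi']$ be the vertices farthest from $\xi'$ and from $\xi$, respectively, so that $|v-v'|=d>0$. Since $D_1$ lies in the ball with center $\xi'$ and radius $|\xi'-v|$, all other vertices $z$ satisfy $(z-v)\cdot(\xi-v)<0$. Therefore $v$ is the point of $D_1$ nearest to every $x$ close to $\xi$. If moreover $x\notin M$, then \eqref{trap} shows that the farthest vertex on $[x,x_1]$ is $v'$. The same reasoning applies near $\xi'$. Hence there is a neighborhood $U$ of $\{\xi,\xi'\}$ with
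\[
w(x)=w_0(x):=\big||x-v|-|x-v'|\big|,\qquad x\in U\setminus M.
\]

On $\G$, the function $w_0$ attains its maximum $d$ only at $\xi$ and $\xi'$. By \eqref{trap} we can choose $\eps>0$ so that, for every triple with $x\notin M$ and $w_0(x)\ge d-\eps$, all three entries lie in $U$ and both $\phi(x_j)$ have the sign opposite to $\phi(x)$. Then \eqref{t2} gives $|\phi(x_j)|\le|\phi(x)|$ for at least one $j$.

Since $\xi\in\pa M$, the compact set $Y:=\{w_0\ge d-\eps,\ |\phi|\le c\}$ is nonempty for some $c<\mu$. Let $x$ maximize $w$ on $Y$, and take a triple and an index $j$ as above. Then $x_j\in Y$, so $w(x_j)=w(x)$. Lemma \ref{succ} gives $\nabla r_j(x)=e(x,x_j)$, and \eqref{t3} then gives $\nabla r_1(x)=e(x,x_1)$. This says that $x,v,v'$ are collinear. Hence $x\in\{\xi,\xi'\}\subset M$, a contradiction.
\end{proof}

In the plane, the cyclic order of $\G$ allows us to treat arbitrary convex bodies.

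\begin{theorem}\label{plane}
Let $n=2$ and let the convex body $D_1\subset\Om$ fail to be rigid. Then $D_1$ has double normals of one and the same length in infinitely many directions. If in addition $w_1$ is differentiable on $\G$, then it is constant on an arc.
\end{theorem}
\begin{proof}
Take $D_2$ with $\phi\not\equiv0$. Choose a triple $(x,T_1x,T_2x)$ for each $x$, and set $P:=T_2T_1$ and $Q:=T_1T_2$. Neither map decreases $w$, and
\begin{equation}\label{PQ}
\phi(Qx)\le-\phi(T_2x)\le\phi(x)\le-\phi(T_1x)\le\phi(Px).
\end{equation}
Let $X$ be the closed set of all $x$ for which there is a point $x^\circ$ with $E_j(x,x^\circ)=E_j(x^\circ,x)=0$ for both $j$. Then $X\subset Z$, and $T_jx\notin X$ for $x\notin X$, by Lemma \ref{succ}. By monotone convergence, any accumulation point $(\xi,\xi')$ of $(P^ix,T_1P^ix)$ satisfies $w(\xi')=w(\xi)$ and $\phi(\xi')=-\phi(\xi)$, as well as $E_1(\xi,\xi')=0$. So $\xi\in X$ by \eqref{EE}. The same holds for $Q$. In particular $X\neq\emptyset$.

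If $E_j(x,x')=E_j(y,y')=0$, then $E_j(x,y')+E_j(y,x')\ge0$ reads
\begin{equation}\label{cross}
|x-x'|+|y-y'|\ge|x-y'|+|y-x'|.
\end{equation}
Of the three pairings of four distinct points of $\G$, the crossing one has strictly the largest total length. If $y,y'$ are successors of each other, we can use \eqref{cross} in both orders. Hence $[y,y']$ crosses every other chord joining a point to a successor.

Let $J=(\alpha,\beta)$ be a component of $\G\setminus X$, oriented counterclockwise. The chords $[\alpha,\alpha^\circ]$ and $[\beta,\beta^\circ]$ cross or coincide. By the preceding paragraph, each $T_j$ maps $J$ into $(\alpha^\circ,\beta^\circ)$ and that arc into $J$. By \eqref{cross} these maps are strictly increasing. So $P$ and $Q$ are increasing maps of $J$ into itself, and each orbit converges monotonically to $\alpha$ or to $\beta$.

There is thus a point $\kappa_P\in[\alpha,\beta]$ such that the $P$-orbits starting before it tend to $\alpha$, and those starting after it tend to $\beta$. Define $\kappa_Q$ likewise, and let $\kappa_-\le\kappa_+$ be these two points in increasing order. By \eqref{PQ}, $\phi$ is constant on $[\alpha,\kappa_-]$ and on $[\kappa_+,\beta]$. Since $X\subset Z$ and $\phi$ is not constant, we can choose $J$ with $\kappa_-<\kappa_+$.

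Suppose that $\kappa_-\ne\alpha$. Then $\kappa_-\in Z$, so $T_1$ and $T_2$ have a common right-hand limit $\kappa'\in Z$ at $\kappa_-$. They also have a common right-hand limit $\kappa''$ at $\kappa'$. Hence $Px,Qx\to\kappa''$ as $x\downarrow\kappa_-$. But each $x\in(\kappa_-,\kappa_+)$ lies between $Px$ and $Qx$. So $\kappa''=\kappa_-$, which means $\kappa_-\in X$, a contradiction. Therefore $\kappa_-=\alpha$, and similarly $\kappa_+=\beta$.

One of the two maps, call it $F$, now sends all orbits in $J$ to $\beta$, and the other sends them to $\alpha$. It follows that $w\le w(\alpha)=w(\beta)=:d$ on $J$. For $y\in J$, every $F$-orbit starting before $y$ meets $[y,Fy]$. Letting its starting point tend to $\alpha$, we see that $w$ takes the value $d$ on $[y,Fy]$. So $w(x)=d$ for infinitely many $x\in J$. At these points $d\le w(T_1x)\le w(Px)\le d$. Hence the chords $[x,T_1x]$ carry double normals of length $d$, and their directions differ because they cross.

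If $w$ is differentiable, then $F$ is a homeomorphism of $J$ by Lemma \ref{regular}. Its backward orbits tend to $\alpha$, so $w\ge d$, and hence $w=d$, on $J$.
\end{proof}

We next consider smooth bodies. An \emph{ovaloid} is a convex body with $C^2$ boundary and positive curvature. Its \emph{evolute} is the set of its principal centers of curvature. The evolute lies in $\Om$ if, for instance, the distance from the body to $\G$ exceeds the largest radius of curvature. Let $y(\theta)$ be the boundary point with outer normal $\theta$. Let $x^\pm(\theta)$ be the point where the ray from $y(\theta)$ in the direction $\pm\theta$ meets $\G$.

\begin{lemma}\label{evolute}
Let $D\subset\Om$ be an ovaloid with evolute in $\Om$. Then $x^\pm:\Sp^{n-1}\to\G$ are homeomorphisms and $w$ is differentiable on $\G$. The map $x^+$ takes the critical set of the width $b$ onto the critical set of $w$, and $w\circ x^+=b$ there.
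\end{lemma}
\begin{proof}
The map $x^+$ is a continuous bijection, since nearest points are unique. Write $x^-=y-\sigma(\theta)\theta$. The component of $dx^-$ orthogonal to $\theta$ is $dy-\sigma\,{\rm Id}$. The eigenvalues of $dy$ are the principal radii, which are smaller than $\sigma$ by assumption. So $x^-$ is a local diffeomorphism, hence a covering. Moving the initial points $y(\theta)$ of the rays linearly to one point of $D$ shows that its degree is $\pm1$. Thus it is bijective.

If $y(\theta)$ is farthest from $x$, then $x=x^-(\theta)$. So farthest points are unique and Lemma \ref{diff} applies. It shows that $x^+(\theta)$ is critical exactly when $x^+(\theta)=x^-(-\theta)$, that is, when $y(\theta)-y(-\theta)$ is parallel to $\theta$. The tangential part of this vector is the gradient of $b$, and its normal component is $b(\theta)$.
\end{proof}

\begin{theorem}\label{space}
Let $n=3$ and let $D_1\subset\Om$ be an ovaloid with evolute in $\Om$, whose width $b$ is not constant on any nonempty open set. Then $D_1$ is rigid in each of the following cases.
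\begin{itemize}
\item[(1)] At most one value of $b$ is taken at infinitely many critical points.
\item[(2)] The surface $\pa D_1$ is real analytic.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\phi$ is not constant. The critical values of a $C^{1,1}$ function on a surface form a null set \cite{B}. So $\phi$ takes a regular value $c$.

By Lemmas \ref{evolute} and \ref{regular}, the successor maps $T_1,T_2$ are homeomorphisms. Both restrict to involutions of the nowhere dense set $C:=\{\nabla w=0\}$. For an integer $N\ge1$, put $P:=(T_2T_1)^N$ and $Q:=(T_1T_2)^N$. On $C$, these maps preserve $w$ and are inverse to each other. They map $Z$ into itself and preserve $\phi$ there. For $x\notin Z$ both inequalities in \eqref{t2} are strict, by \eqref{EE} and the uniqueness of successors. Thus
\begin{equation}\label{strict}
\phi(Qx)<\phi(x)<\phi(Px)\quad(x\notin Z),\qquad w(Px),\,w(Qx)>w(x)\quad(x\notin C).
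\end{equation}
The reverse inequalities hold for $P^{-1}$ and $Q^{-1}$.

\emph{Claim.} Let $O\subset\G$ be open with $P(O)=Q(O)=O$ and $c\in\phi(O)$, and let $w=d$ on $\pa O$. (If $O=\G$, then $d$ is arbitrary.) Then there is a point
\begin{equation}\label{claim}
x\in(C\cap O)\setminus Z\quad\text{with}\quad w(x)\ne d,\quad\phi(Qx)\le c\le\phi(Px).
\end{equation}
To see this, consider the compact sets
\[
Y_+:=\{x\in\ov O:\phi(Qx)\le c\le\phi(Px)\},\quad Y_-:=\{x\in\ov O:\phi(P^{-1}x)\le c\le\phi(Q^{-1}x)\}.
\]
By \eqref{strict}, both contain a neighborhood of $O\cap\{\phi=c\}$. Since $w$ is not constant on any nonempty open set, $\max_{Y_+}w>d$ or $\min_{Y_-}w<d$.

In the first case let $x$ maximize $w$ on $Y_+$, so that $x\in O$. Suppose that $x\notin C$. Then $Px,Qx\in O\setminus Y_+$ by \eqref{strict}, so $\phi\ne c$ at these two points. Both inequalities defining $Y_+$ are therefore strict at $x$. Hence $x$ is interior to $Y_+$ and is a local maximum of $w$, contradicting $x\notin C$. So $x\in C$. Also $x\notin Z$, since otherwise $c=\phi(x)$ would be a critical value. In the second case, apply the same argument to $P^{-1}$, $Q^{-1}$ and a minimum point of $w$ on $Y_-$, and note that $Y_-\cap C=Y_+\cap C$. The claim is proved.

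In case (1), take $O=\G$ and let $d$ be the exceptional value, if there is one. For $x$ as in \eqref{claim}, the numbers $\phi(P^{-i}x)$ decrease strictly. So the points $P^{-i}x$ are infinitely many critical points of $w$ with the common value $w(x)\ne d$. This contradicts (1) and Lemma \ref{evolute}.

In case (2), $b$ is real analytic, and its critical set is a proper analytic subset of $\Sp^2$. Such a set is a finite graph \cite{L}, and all its vertices have even degree \cite{S}; isolated points are allowed. By Lemma \ref{evolute} the same is true of $C$. Sard's theorem for $b$ shows that $w$ is constant on each component $A$ of $C$. We call the finitely many components of $\G\setminus A$ the faces of $A$. Each edge lies on a cycle, because the degrees are even. So, by the Jordan curve theorem, every point of $A$ lies on the boundary of at least two faces of $A$, unless $A$ is a single point.

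Choose $N$ so that $P$ and $Q$ map each component of $C$, and each of its faces, onto itself. Among $\G$ and all these faces, choose a set $O$ with $c\in\phi(O)$ that is minimal under inclusion. Let $A_0$ be a component of which $O$ is a face, with $A_0=\emptyset$ if $O=\G$. The claim gives a point $x$ as in \eqref{claim}. Its component $A$ lies in $O$ and contains the distinct points $Px$ and $Qx$. Hence $\phi(\xi)=c$ for some $\xi\in A$.

At most one face of $A$ meets $A_0$. So some face $O'$ of $A$ misses $A_0$ and has $\xi$ on its boundary. The connected set $O'\cup A$ misses $A_0$, and therefore $O'\subset O\setminus A$. Moreover $P\xi,Q\xi\in\pa O'$ and $\phi(Q\xi)<c<\phi(P\xi)$. Since $O'$ is connected, $c\in\phi(O')$. This contradicts the minimality of $O$.
\end{proof}

Condition (1) holds whenever the width is a Morse function, and hence for an open dense set of smooth ovaloids. We now show that the assumption on the width is necessary.

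\begin{theorem}\label{iff}
Let $D\subset\Om$ be an ovaloid with evolute in $\Om$. If $n=3$, assume that $\pa D$ is real analytic. Then the following are equivalent.
\begin{itemize}
\item[(1)] $D$ is rigid.
\item[(2)] No other convex body in $\Om$ has the same thickness function on $\G$.
\item[(3)] The width of $D$ is not constant on any nonempty open set of directions.
\end{itemize}
For real analytic $\pa D$, condition {\rm(3)} says that $D$ is not of constant width.
\end{theorem}
\begin{proof}
By \eqref{support}, (1) implies (2). By Theorems \ref{plane} and \ref{space} and Lemma \ref{evolute}, (3) implies (1).

Suppose that (3) fails. Then $b$ equals a constant $d$ on the union $U$ of two antipodal open caps. Let $\psi\ne0$ be smooth, odd, compactly supported in $U$ and small in $C^2$. Then $h_D+\psi$ is the support function of an ovaloid $\tilde D\neq D$ in $\Om$, with the same width function and with evolute in $\Om$. The bijections $\tilde x^\pm$ and $x^\pm$ agree outside $U$, and $x^+(\theta)=x^-(-\theta)$ on $U$. So all four map $U$ onto the same set $\G_0$. On $\G_0$ both thicknesses equal $d$, by Lemma \ref{evolute}. From each point of $\G\setminus\G_0$, the two bodies have the same nearest point and the same farthest point. Thus (2) fails.
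\end{proof}

Finally, we return to (IP1). Let $B$ be the closed unit ball.

\begin{theorem}\label{source}
Let $S_1,S_2$ be admissible sources with convex supports $D_1,D_2$ and durations $\ell_1,\ell_2$. Assume that, for some transfer functions $a_1,a_2$,
\[
|a_1(x,k)u_{S_1}(x,k)|=|a_2(x,k)u_{S_2}(x,k)|,\qquad x\in\G,\ k\in(k_{min},k_{max}).
\]
If $D_1$ is rigid, as in Theorems \ref{polytope}, \ref{plane}, \ref{space} and \ref{iff}, then
\begin{equation}\label{final}
D_1+\tfrac{\ell_1}{2}B=D_2+\tfrac{\ell_2}{2}B.
\end{equation}
In particular, $D_1=D_2$ if the durations agree. If both supports are polytopes, then $D_1=D_2$ and $\ell_1=\ell_2$. If $D_1$ is a rigid ovaloid with evolute in $\Om$, then $D_2$ need not be assumed convex, and \eqref{final} holds for its convex hull.
\end{theorem}
\begin{proof}
Theorem \ref{retrieval} gives $w_1+\ell_1=w_2+\ell_2$. By rigidity $\phi=0$, so $r_1-\ell_1/2=r_2-\ell_2/2$. Now \eqref{support} yields $h_1+\ell_1/2=h_2+\ell_2/2$, which is \eqref{final}. If $\ell_1\ne\ell_2$, one support is an outer parallel body of the other, and so it is not a polytope. In the last case $w_2$ is differentiable by Lemma \ref{evolute}, and Lemma \ref{regular} allows us to replace $D_2$ by $\conv D_2$.
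\end{proof}

\section{Examples and discussions}\label{Ex}

\subsection{The duration}
The balls in \eqref{final} cannot be removed, even with phased data. Let $\chi$ denote an indicator function, let $D+\rho B\subset\Om$, and set $g_\rho(k):=\int_{\rho B}e^{iky_1}dy$. By the mean value property for the Helmholtz equation, the sources $\chi_D*\chi_{\rho B}$ and $g_\rho(k)\chi_D$ radiate the same field on $\G$. The first has support $D+\rho B$ and duration $0$. The second has support $D$ and duration $2\rho$.

\subsection{Constant width and nonconvex supports}
For convex $D$ we have $r(x)=\max_\theta(x\cdot\theta-h(\theta))$ and $R(x)=\max_\theta(x\cdot\theta+h(-\theta))$. Hence all bodies of constant width $d$ have $w\equiv d$, wherever they lie. For balls in $\R^3$ this ambiguity is present in (IP1) itself. The source $\chi_{z+\rho B}$ radiates $g_\rho(k)\Phi_k(x,z)$, so with the gains $a(x,k)=|x-z|$ the data do not depend on $z$. For other bodies, the non-uniqueness in Theorem \ref{iff} concerns (IP2) only.

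Convexity cannot simply be dropped in (IP2). The union of two balls with centers $z_1,z_2$ and radii $\rho_1,\rho_2$ has thickness
\[
w(x)=\max\Big\{2\rho_1,\ 2\rho_2,\ \rho_1+\rho_2+\big||x-z_1|-|x-z_2|\big|\Big\},
\]
which does not change when the radii are exchanged.

\subsection{Finitely many sensors and remaining questions}
Let $D$ be rigid, let $K\subset\Om$ be compact and let $\eps>0$. Then there is a $\delta>0$ with the following property. If a convex body $D'\subset K$ satisfies $|w_{D'}-w_D|\le\delta$ on a finite $\delta$-dense subset of $\G$, then its Hausdorff distance from $D$ is less than $\eps$. Otherwise Blaschke's selection theorem would produce a second compact convex set with thickness $w_D$.

We claim no rate of stability, and the continuation in \eqref{formula} from a finite band is severely ill-posed. We also do not know whether analyticity can be removed from Theorem \ref{iff} when $n=3$. By Theorem \ref{space}, a counterexample would have two different lengths, each attained by infinitely many double normals.

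\end{document}
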